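# The Limits of Clustering-Based Data Selection for Regression: Every Exponent and Every Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many labeled examples are needed to preserve the least-squares loss of a $d$-dimensional dataset with $k$ clusters and Hölder labels. The allowed error is a factor $(1\pm\varepsilon)$ plus $\varepsilon$ times the $(k,z)$-clustering cost. Axiotis et al. (2024) achieve this for $z=1$ with $O(k+d/\varepsilon^2)$ labels, on a restricted set of regression vectors. We show that, for a guarantee on the whole unit ball, the optimal number is
$$\Theta\big(k+1/\varepsilon^2+\min\{k,d\}^{3/2-1/z}/\varepsilon\big)\qquad\text{for }1\le z\le2 .$$
For every $z>2$ it jumps to $\Theta(k+1/\varepsilon^2+d\min\{d,1/\varepsilon^2\})$.

Behind this is a tight bound for row sparsification with any prescribed spectrum. If $A^\top A$ has eigenvalues $\mu_1\ge\dots\ge\mu_d$, then approximating it to spectral error $\eta\le\mu_1/4$ takes $\Theta\big(\sum_j\max_h\min\{h,\mu_h\mu_j/\eta^2\}\big)$ reweighted rows in the worst case. This contains the Carathéodory, Batson–Spielman–Srivastava and stable-rank bounds, and can be polynomially smaller than all three.

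## 1 Introduction

Data selection replaces a large training set by a small weighted subset with nearly the same loss. When labels or loss evaluations are expensive, the subset has to be chosen mostly from the geometry of the unlabeled data. Sener and Savarese [SS18] used $k$-center clustering for this purpose. Axiotis et al. [ACH+24] used $(k,z)$-clustering, which is $k$-median for $z=1$ and $k$-means for $z=2$. They proved that $k$ queries and $O(1/\varepsilon^2)$ samples preserve *one* Hölder loss, up to a factor $(1\pm\varepsilon)$ and $\varepsilon$ times the clustering cost.

Training requires preserving the losses of many models at once. Axiotis et al. pose this problem for linear regression, and give an algorithm with $k$ label queries and $O(d/\varepsilon^2)$ samples. Their result leaves three questions.

(1) The bound grows with the dimension, and it covers only regression vectors that agree on the cluster centers with a pilot solution. Can both restrictions be removed?

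(2) The additive error is the $k$-median cost. On well-clustered data the $k$-means cost is much smaller, and for a single loss all exponents $z$ need the same number of samples. Is this still true for regression?

(3) General-purpose row selection needs (effective dimension)$/\varepsilon^2$ rows [BSS12, CNW16]. Exactly when does structure in the data allow fewer?

### 1.1 Our Approach and Contribution

The input is a matrix $A$ with rows $a_1,\dots,a_n\in\mathbb R^d$, labels $b\in\mathbb R^n$, and a partition of the rows into at most $k$ clusters. One row of each cluster is its center, and $(\hat a_p,\hat b_p)$ denotes the center of the cluster of row $p$. The clustering cost is $\Phi=\sum_p\|a_p-\hat a_p\|^z$. We use the assumption of [ACH+24], with its constants set to one.

**Assumption 1.** For every $p$, we have $\|a_p\|\le1$, $|b_p|\le1$ and $|b_p-\hat b_p|\le\|a_p-\hat a_p\|^z$.

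The goal is a sparse weight vector $w\ge0$ such that
$$\Big|\sum_p w_p(\langle a_p,x\rangle-b_p)^2-\|Ax-b\|^2\Big|\le\varepsilon\big(\|Ax-b\|^2+\Phi\big)\quad\text{for all }\|x\|\le1. \tag{1}$$
Let $T(d,k,\varepsilon,z)$ be the optimal number of label queries plus selected rows (Definition 4).

**Theorem 2.** *Let $d,k\ge1$, $0<\varepsilon\le1/12$ and $\kappa=\min\{k,d\}$. Up to universal constant factors,*
$$T(d,k,\varepsilon,z)\asymp k+\frac1{\varepsilon^2}+\begin{cases}\kappa^{3/2-1/z}/\varepsilon&\text{if }1\le z\le2,\\[2pt] d\min\{d,1/\varepsilon^2\}&\text{if }z>2.\end{cases}$$

For $k$-median the answer is $\Theta(k+1/\varepsilon^2)$. Preserving all bounded linear models thus costs no more than preserving one loss, which answers question 1.

For $k$-means with $d\ge k$ the answer is $\Theta(k/\varepsilon+1/\varepsilon^2)$, and for $z>2$ no dimension-free bound exists. So the answer to question 2 is negative. The examples forcing these terms have all labels equal to zero, and no number of queries helps against them.

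The term $k/\varepsilon$ comes from the interaction between the few strong directions spanned by the centers and the many weak directions inside the clusters. Our approach is to preserve the strongest interactions exactly, at a cost of one row each, and to balance the others approximately. This turns out to be optimal for every spectrum.

**Theorem 3.** *Let $\Sigma$ be symmetric with eigenvalues $\mu_1\ge\dots\ge\mu_d>0$, let $0<\eta\le\mu_1/4$, and put*
$$S=\sum_{j=1}^d\ \max_{1\le h\le d}\ \min\Big\{h,\frac{\mu_h\mu_j}{\eta^2}\Big\}.$$

*(a) For every $A$ with $A^\top A=\Sigma$, some $w\ge0$ with $O(S)$ nonzero entries satisfies $\|\sum_pw_pa_pa_p^\top-\Sigma\|\le\eta$.*

*(b) For some $A$ with $A^\top A=\Sigma$, every $w$ satisfying this inequality has $\Omega(S)$ nonzero entries, even if negative weights are allowed.*

*The constants are universal.*

This answers question 3 in terms of the spectrum. Bounding each term of $S$ by $d$ recovers Carathéodory's $O(d^2)$. Bounding it by $\mu_1\mu_j/\eta^2$ recovers the stable-rank bound $O(\mu_1\operatorname{tr}\Sigma/\eta^2)$ of Cohen, Nelson and Woodruff [CNW16].

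The theorem also settles the ridge guarantee, with error $\varepsilon(\|Ax\|^2+\lambda\|x\|^2)$ for all $x$, when $\lambda\le\|A\|^2$ and $\varepsilon\le1/8$. Multiplying the rows by $(A^\top A+\lambda I)^{-1/2}$ turns it into the case $\eta=\varepsilon$ and $\mu_j=\sigma_j^2/(\sigma_j^2+\lambda)$, where the $\sigma_j$ are the singular values of $A$. The following cases, with $\eta=\varepsilon$, are computed in Appendix B.5.

| Spectrum | Stable-rank bound | Optimal size |
|---|---|---|
| $d$ ones | $d/\varepsilon^2$ | $d\min\{d,\varepsilon^{-2}\}$ (known) |
| $\mu_j=\min\{1,(D/j)^\alpha\}$, with fixed $\alpha>1$, $\varepsilon^2\le1/D$ and $d$ large | $D/\varepsilon^2$ | $D^{2-1/\alpha}\varepsilon^{-2/\alpha}$ |
| $k$ ones, then the worst tail of total mass at most $1$ | $k/\varepsilon^2$ | $k\min\{k,\varepsilon^{-2}\}+\varepsilon^{-2}$ |

The last row corresponds to taking $\lambda$ to be the rank-$k$ approximation cost. For $k\gg1/\varepsilon$, clusters therefore permit strictly smaller samples than low rank does.

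Our results concern labels and sample size, and we make no claim about running time. Appendix A discusses related work and the origin of our techniques.

## 2 Problem Formulation

### 2.1 Our Model

Write $\|w\|_0$ for the number of nonzero entries of $w$.

**Definition 4 (Data selection for regression).**

- **Input:** the matrix $A$, the clustering with its centers, and query access to labels $b$ satisfying Assumption 1.
- **Output:** weights $w\ge0$ that satisfy (1) with probability at least $2/3$.
- **Cost:** the number of queries plus $\|w\|_0$.

$T(d,k,\varepsilon,z)$ is the least worst-case cost of a randomized, adaptive algorithm, with no restriction on $n$.

This differs from the regression theorem of [ACH+24] in two ways.

(A) Their guarantee is restricted to $x$ with $|\langle\hat a_p,x-x_0\rangle|\le\|a_p-\hat a_p\|$ for all $p$, where $x_0$ is the regression solution on the centers. Guarantee (1) drops this restriction, in line with their problem statement, which asks for all $x$.

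(B) We let the additive term have exponent $z$, as in their theorem for a single loss. Their regression theorem corresponds to $z=1$.

### 2.2 Spectral Preliminaries

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. A *spectrum* is a finite, nonincreasing, nonnegative sequence. For spectra $\mu,\nu$, define
$$H_\mu(t)=\max_h\min\{h,t\mu_h\},\qquad S(\mu,\nu,\eta)=\sum_jH_\mu(\nu_j/\eta^2).$$
The quantity in Theorem 3 is $S(\mu,\mu,\eta)$. We use three facts.

- **(H1)** We have $\min\{1,t\mu_1\}\le H_\mu(t)\le\min\{t\mu_1,(t\sum_i\mu_i)^{1/2}\}$, and $H_\mu(ct)\le cH_\mu(t)$ for $c\ge1$. The square-root bound follows from $\min\{h,t\mu_h\}^2\le th\mu_h$.
- **(H2)** At most $H_\mu(t)$ indices $i$ have $t\mu_i>H_\mu(t)$, since each such index satisfies $i\le H_\mu(t)$.
- **(H3)** If $m$ is an integer with $1\le m\le H_\mu(t)$, then $t\mu_m\ge m$, since some $h\ge m$ has $t\mu_h\ge m$.

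## 3 Results for a Prescribed Spectrum

### 3.1 Lower Bound

Both hard instances for Theorem 3(b) are weighted graphs, with one row per edge.

The first is a *staircase*, in which coordinate $j$ is joined to roughly the top $H_\mu(\mu_j/\eta^2)$ coordinates. Dropping an edge leaves an error in an off-diagonal entry that other edges cannot repair. The edge weights are chosen so that losing half the edges at one vertex already gives spectral error above $\eta$.

The second is a *star*. It accounts for the coordinates that are too weak to receive an edge in the staircase. The proof is in Appendix B.1.

### 3.2 A Matching Upper Bound

For regression we need a statement more general than Theorem 3(a), allowing asymmetric products and linear constraints.

**Theorem 5.** *Let $\eta>0$ and let $L\subseteq\mathbb R^n$ be a subspace. For $l=1,\dots,q$, let $(u_p^l,v_p^l)_{p\in[n]}$ be pairs of vectors. Suppose that the sorted eigenvalues of $\sum_pu^l_p(u_p^l)^\top$ and $\sum_pv^l_p(v_p^l)^\top$ are bounded termwise by spectra $\mu^l$ and $\nu^l$ with $\mu_1^l\nu_1^l\ge\eta^2$. Put*
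$$s=\operatorname{codim}L+\sum_l\big(S(\mu^l,\nu^l,\eta)+S(\nu^l,\mu^l,\eta)\big).$$
*Then some $w\ge0$ has $w-\mathbf 1\in L$, $\|w\|_0=O(s)$, and*
$$\Big\|\sum_p(w_p-1)u_p^l(v_p^l)^\top\Big\|\le\eta\quad\text{for every }l.$$

Theorem 3(a) is the case $q=1$, $u_p=v_p=a_p$ and $L=\mathbb R^n$.

The proof, in Appendix B.2, works in the two eigenbases and preserves a staircase of entries of $\sum_pu_pv_p^\top$ exactly. Once those entries have zero error, we may damp them in every summand without changing the error matrix. A suitable damping lets us refactor the summands as $P_pQ_p^\top$, with $\sum_pP_pP_p^\top\preceq I$ and with small total Frobenius norms. A single barrier argument then handles all scales of the spectrum together, so no logarithm is lost.

## 4 Data Selection for Regression

### 4.1 Lower Bound

The exponent $3/2-1/z$ comes from a complete bipartite graph. One side indexes the clusters, and the other indexes directions of displacement shared by all clusters.

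**Lemma 6.** *Let $1\le z\le2$. Let $h,t\ge1$ be integers with $h\le k$, $h+t\le d$ and $t\le h^{1/2-1/z}/(9\varepsilon)$. There is an input with $b=0$ on which every $w$ satisfying (1) has $\|w\|_0>ht/2$.*

*Proof.* Put $\rho=h^{-1/z}$ and take the rows
$$a_{ij}=\tfrac12(e_i+\rho\,e_{h+j}),\qquad i\in[h],\ j\in[t].$$
Cluster them by $i$, with centers $a_{i1}$. Then $\Phi\le ht\rho^z=t$. Since $h\rho^2\le1$, every $x$ in the unit ball satisfies $\|Ax\|^2\le\frac12\max\{t,h\rho^2\}=t/2$. So (1) implies that $E=\sum(w_{ij}-1)a_{ij}a_{ij}^\top$ has
$$\|E\|\le\tfrac32\varepsilon t\le\rho\sqrt h/6 .$$

If $\|w\|_0\le ht/2$, then for some $j$ at least $h/2$ of the weights $w_{ij}$ vanish. Each of them gives $E_{i,h+j}=-\rho/4$. Column $h+j$ then has norm at least $\rho\sqrt h/(4\sqrt2)>\rho\sqrt h/6$, a contradiction. ∎

The remaining terms of the lower bound are proved in Appendix B.3.

### 4.2 Algorithm

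After the centers have been queried, the vectors $y_p=(a_p,-\hat b_p)$ are known and the deviations $\delta_p=b_p-\hat b_p$ are not. With $\xi=(x,1)$ and $\varphi_p(b)=(-2\delta_py_p,\ \delta_p^2)$, the loss splits as
$$(\langle a_p,x\rangle-b_p)^2=\langle y_p,\xi\rangle^2+\langle\varphi_p(b),(\xi,1)\rangle. \tag{2}$$
The algorithm controls the first term with certainty and the second in expectation. Below, $s_0$ is a sufficiently large constant times the bound in Theorem 2.

**Algorithm 1** Balanced-Selection

1. Query the labels of the centers. If $\Phi=0$, output the centers weighted by their cluster sizes.
2. Put $W=(\sum_py_py_p^\top+\Phi I)^{-1/2}$.
3. Let $\mathcal W$ be the set of $w\ge0$ with $\|w\|_0\le s_0$ that preserve the total weight of each cluster and satisfy
$$\Big\|\sum_p(w_p-1)\,Wy_py_p^\top W\Big\|\le\varepsilon. \tag{3}$$
4. Choose a distribution on $\mathcal W$ such that, for every $b$ consistent with step 1 and Assumption 1,
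$$\mathbb E_w\Big\|\sum_p(w_p-1)\varphi_p(b)\Big\|\le5\varepsilon\Phi. \tag{4}$$
5. **Output** a draw $w$ from this distribution.

Appendix B.4 shows that the distribution in step 4 exists, and that the output satisfies (1), with $40\varepsilon$ in place of $\varepsilon$, with probability at least $2/3$.

## A Further Related Work

**Data selection and active regression.** The model is due to [ACH+24]. The follow-up [CKM+26] replaces clustering by low-rank approximation, and its main guarantees concern one fixed loss. Active regression [CP19, GKM+26] and the ridge coresets of [KW20] aim at an approximate minimizer. That is a different requirement from preserving the loss at every $x$.

**Row selection.** The closest results to Theorems 3 and 5 are the $O(d/\varepsilon^2)$ bound of [BSS12] and its stable-rank extension to products [CNW16]. These are tight for flat spectra when $d\ge\varepsilon^{-2}$; see [BSS12, ST18] for lower bounds. Carathéodory's theorem gives exact coresets of size $O(d^2)$ [MJF19]. Karnin and Liberty [KL19] obtain $O(\sqrt d/\varepsilon)$ rows for error $\varepsilon n$ in the unit ball, which also follows from Theorem 3(a) and (H1). We know of no earlier bound that is tight for every spectrum.

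**Techniques.** Sparsification by repeated partial coloring is due to Reis and Rothvoss [RR20], and linear constraints were added in [JRT24, LWZ24]. Lemma 7 below is a static, two-factor version of the discrepancy walk of [PV23, LWZ24], and it uses their trace argument. Its barrier comes from [BSS12, ALO15], weighted in the spirit of [CNW16].

Treating the top eigendirections exactly and the tail approximately is familiar from kernel quadrature [HOL22], where the object preserved is a vector. Our star adapts the usual lower bound for the approximate Carathéodory theorem. The new ingredients are the staircase defined by $H_\mu$, the refactoring in Lemma 9, and the matching examples.

## B Deferred Proofs

### B.1 Proof of Theorem 3(b)

**Reduction.** It suffices to find a hard matrix $B$ with $B^\top B\preceq\operatorname{diag}(\mu)$. Indeed, rotate $B$ so that $B^\top B=\operatorname{diag}(\lambda)$ with $\lambda$ nonincreasing. Then $\lambda_i\le\mu_i$. If $\lambda_i>0$, multiply column $i$ by $\sqrt{\mu_i/\lambda_i}$. If $\lambda_i=0$, append the row $\sqrt{\mu_i}\,e_i$. The resulting matrix $A$ has $A^\top A=\operatorname{diag}(\mu)$.

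The contraction $\operatorname{diag}(\sqrt{\lambda_i/\mu_i})$ sends the rows of $A$ to the corresponding rows of $B$, and the appended rows to zero. So any reweighting of $A$ induces one of $B$ with no larger error or support. A final rotation gives $A^\top A=\Sigma$.

**Notation.** Put
$$H_j=H_\mu\big(\mu_j/(6\eta)^2\big),\quad m_j=\lfloor H_j\rfloor,\quad M=\sum_jm_j,\quad J=\{j\ge2:H_j<1\},\quad U=\sum_{j\in J}H_j .$$
By (H1), $S\le36\sum_jH_j\le36(2M+U+1)$. At least one row is always needed, since $\eta<\mu_1$. It remains to prove the lower bounds $M/8$ when $M\ge16$, and $U/4$ when $U>0$. In both instances, $E=\sum_p(w_p-1)a_pa_p^\top$ denotes the error matrix.

**The staircase.** Let $n_i=|\{j:m_j\ge i\}|$, so that $\sum_in_i=M$. For each of the $M$ ordered pairs $(i,j)$ with $i\le m_j$, take the row
$$a_{ij}=\tfrac12\Big(\sqrt{\mu_i/n_i}\;e_i+\sqrt{\mu_j/m_j}\;e_j\Big).$$
Summing $\langle a_{ij},x\rangle^2\le\frac12(\mu_ix_i^2/n_i+\mu_jx_j^2/m_j)$ shows that the Gram matrix is at most $\operatorname{diag}(\mu)$. By (H3), every pair satisfies $\mu_i\mu_j\ge(6\eta)^2m_j$.

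Call a pair $(i,j)$ *missed* if $i\ne j$ and neither $a_{ij}$ nor $a_{ji}$ (when it exists) has nonzero weight. Only those rows contribute to $E_{ij}$, and their entries are nonnegative. So a missed pair has
$$|E_{ij}|\ge\frac14\sqrt{\frac{\mu_i\mu_j}{n_im_j}}\ge\frac{3\eta}{2\sqrt{n_i}} .$$

There are at most $\sqrt M$ pairs of the form $(j,j)$, because $m_j\ge j$ implies $M\ge j^2$. If $\|w\|_0\le M/8$, then at least $M-\sqrt M-M/4\ge M/2$ pairs are missed. Hence some $i$ with $n_i>0$ has at least $n_i/2$ missed pairs $(i,j)$. Row $i$ of $E$ then has norm at least $3\eta/(2\sqrt2)>\eta$.

**The star.** For $j\in J$, (H1) gives $H_j=\mu_1\mu_j/(6\eta)^2$. Take the rows
$$a_j=\tfrac1{\sqrt2}\Big(\sqrt{\mu_1H_j/U}\;e_1+\sqrt{\mu_j}\;e_j\Big),\qquad j\in J.$$
The Gram matrix is again at most $\operatorname{diag}(\mu)$, and
$$E_{11}=\frac{\mu_1}2\Big(\frac1U\sum_jw_jH_j-1\Big),\qquad E_{1j}=\frac{3\eta(w_j-1)H_j}{\sqrt U}.$$

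Suppose that $\|E\|\le\eta$ and that the support $K$ of $w$ has size at most $U/4$. From $|E_{11}|\le\mu_1/4$ we get $\sum_{j\in K}w_jH_j\ge U/2$. Since each $H_j<1$, it follows that $\sum_{j\in K}(w_j-1)H_j\ge U/4$. By Cauchy–Schwarz, row 1 of $E$ has norm at least
$$\frac{3\eta}{\sqrt U}\cdot\frac{U/4}{\sqrt{|K|}}\ge\frac{3\eta}2,$$
a contradiction. ∎

### B.2 Proof of Theorem 5

In Lemmas 7 and 8, the $P_p$ and $Q_p$ are real $D\times r$ matrices, and $E(\chi)=\sum_p\chi_pP_pQ_p^\top$.

**Lemma 7 (Partial coloring).** *Let $f,g>0$, and suppose that $\sum_{p=1}^mP_pP_p^\top\preceq fI$ and $\sum_{p=1}^m\|Q_p\|_F^2\le g$. Let $L\subseteq\mathbb R^m$ be a subspace of codimension at most $m/8$ such that $E(\chi)$ is symmetric for all $\chi\in L$. Then some $\chi\in L\cap[-1,1]^m$ has at least $m/2$ coordinates in $\{\pm1\}$ and satisfies $\|E(\chi)\|\le75\sqrt{fg/m}$.*

*Proof.* We prove the one-sided bound $\lambda_{\max}(E(\chi))\le53\sqrt{fg/m}$. Applying it to $P_p\oplus P_p$ and $Q_p\oplus(-Q_p)$ doubles $g$ and gives the lemma.

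Rescale so that $f=1$ and $g=m$. Put $B=\frac1m\sum_pQ_pQ_p^\top+\frac1DI$, so that $B\succ0$ and $\operatorname{tr}B\le2$. Minimize
$$\Psi(\chi,t)=t+\operatorname{tr}\big(B(tI-E(\chi))^{-1}\big)-\frac{50}m\|\chi\|^2$$
over $\chi\in L\cap[-1,1]^m$ and $t>\lambda_{\max}(E(\chi))$. Since $B\succ0$, the sublevel sets are compact, and a minimizer $(\chi,t)$ exists. It satisfies
$$\lambda_{\max}(E(\chi))<t\le\Psi(\chi,t)+50\le\Psi(0,1)+50\le53 .$$

It remains to count the coordinates in $\{\pm1\}$. Put $R=(tI-E(\chi))^{-1}$ and $X=RBR$. Stationarity in $t$ gives $\operatorname{tr}X=1$. By Cauchy–Schwarz, $\operatorname{tr}(BR)\le\sqrt{\operatorname{tr}B\cdot\operatorname{tr}X}\le\sqrt2$. Therefore $\sum_p\|R^{1/2}Q_p\|_F^2\le\sqrt2\,m$, and fewer than $m/4$ indices have $\|R^{1/2}Q_p\|_F^2>6$.

Suppose that more than $m/2$ coordinates have $|\chi_p|<1$. Then there is a set $J$ of more than $m/4$ such coordinates with $\|R^{1/2}Q_p\|_F^2\le6$. On $\mathbb R^J$, the nonnegative quadratic form $F(\zeta)=\|X^{1/2}E(\zeta)R^{1/2}\|_F^2$ has trace
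$$\sum_{p\in J}\|X^{1/2}P_pQ_p^\top R^{1/2}\|_F^2\le6\sum_p\operatorname{tr}(XP_pP_p^\top)\le6 .$$
The subspace $L\cap\mathbb R^J$ has dimension more than $m/8$. It therefore contains a unit vector $\zeta$ with $F(\zeta)\le48/m$.

Small moves from $\chi$ along $\pm\zeta$, with $t$ fixed, are feasible. Since $E(\zeta)$ is symmetric, the second derivative of $\Psi$ along $\zeta$ is
$$2\operatorname{tr}\big(XE(\zeta)RE(\zeta)\big)-\frac{100}m=2F(\zeta)-\frac{100}m<0 .$$
This contradicts minimality. ∎

**Lemma 8 (Sparsification).** *Let $s\ge1$. Suppose that $\sum_{p=1}^nP_pP_p^\top\preceq I$, $\sum_p\|P_p\|_F^2\le s$ and $\sum_p\|Q_p\|_F^2\le s$. Let $L\subseteq\mathbb R^n$ be a subspace of codimension at most $s$ such that $E(\chi)$ is symmetric for all $\chi\in L$. Then some $w\ge0$ has $w-\mathbf1\in L$, $\|w\|_0\le1200^2s$ and $\|E(w-\mathbf1)\|\le1$.*

*Proof.* Start from $w=\mathbf1$. We maintain $w\ge0$ and
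$$w-\mathbf1\in L,\qquad\sum_pw_p(\|P_p\|_F^2+\|Q_p\|_F^2)\le2s,\qquad\sum_pw_pP_pP_p^\top\preceq2I .$$

While $m=\|w\|_0>1200^2s$, apply Lemma 7 on the support of $w$ to the matrices
$$\sqrt{w_p}\,(P_p\oplus P_p)\quad\text{and}\quad\sqrt{w_p}\,(Q_p\oplus P_p),$$
with $f=2$ and $g=2s$. Use the subspace of those $\chi$ for which $(w_p\chi_p)_p\in L$ and $\sum_pw_p\chi_p(\|P_p\|_F^2+\|Q_p\|_F^2)=0$. Its codimension is at most $s+1\le m/8$, and the symmetry hypothesis holds on it.

After negating $\chi$ if necessary, at least $m/4$ of its coordinates equal $-1$. Replace $w_p$ by $w_p(1+\chi_p)$. This preserves nonnegativity and the first two invariants, and it removes at least a quarter of the support. Each of $E(w)$ and $\sum_pw_pP_pP_p^\top$ changes by at most $150\sqrt{s/m}$ in norm.

Summing backwards from the latest round, the total change in either matrix is at most
$$\frac{150}{1200}\sum_{i\ge0}(3/4)^{i/2}<1 .$$
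This maintains the third invariant and gives the final error bound. ∎

**Lemma 9 (Refactoring).** *Suppose that the sorted eigenvalues of $\sum_pu_pu_p^\top$ and $\sum_pv_pv_p^\top$ are bounded termwise by spectra $\mu$ and $\nu$ with $\mu_1\nu_1\ge1$. Then there are matrices $P_p,Q_p$ and a subspace $L_0$ of codimension at most $S(\mu,\nu,1)$ such that*
$$\sum_p\chi_pP_pQ_p^\top=\sum_p\chi_pu_pv_p^\top\quad\text{for all }\chi\in L_0,$$
$$\sum_pP_pP_p^\top\preceq I,\qquad\sum_p\|P_p\|_F^2\le S(\nu,\mu,1),\qquad\sum_p\|Q_p\|_F^2\le S(\mu,\nu,1).$$

*Proof.* Write the $u_p$ and the $v_p$ in the respective eigenbases. Discard the coordinates with $\mu_i=0$ or $\nu_j=0$, on which the vectors vanish. Define
$$\alpha_i=\max\{\mu_i,1/\nu_1\},\qquad\theta_j=H_\mu(\nu_j)/\nu_j .$$
By (H1), $\theta_j\ge\min\{1/\nu_j,\mu_1\}\ge1/\nu_1$. So $\alpha_i>\theta_j$ implies $\mu_i\nu_j>H_\mu(\nu_j)$. By (H2), for each $j$ this happens for at most $H_\mu(\nu_j)$ indices $i$. Hence
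$$L_0=\Big\{\chi:\ \sum_p\chi_pu_{pi}v_{pj}=0\ \text{ whenever }\alpha_i>\theta_j\Big\}$$
has codimension at most $S(\mu,\nu,1)$.

Let $g_\tau$ be the indicator of $[0,\tau]$ in $L^2(0,\infty)$, so that $\langle g_\tau,g_{\tau'}\rangle=\min\{\tau,\tau'\}$. We use finitely many of these functions and regard them as Euclidean vectors. Let row $i$ of $P_p$ be $u_{pi}\,g_{\alpha_i}/\alpha_i$, and let row $j$ of $Q_p$ be $v_{pj}\,g_{\theta_j}$. Then
$$(P_pQ_p^\top)_{ij}=u_{pi}v_{pj}\min\{1,\theta_j/\alpha_i\}.$$
The last factor does not depend on $p$, and it differs from one only at entries whose sum vanishes on $L_0$. This proves the identity.

Since $\sum_pu_{pi}u_{pi'}=0$ for $i\ne i'$, the matrix $\sum_pP_pP_p^\top$ is diagonal. Its $i$-th diagonal entry is at most $\mu_i/\alpha_i=\min\{1,\mu_i\nu_1\}$. This is at most $1$, and by (H1) it is at most $H_\nu(\mu_i)$, which gives both bounds on the $P_p$. Finally, $\sum_p\|Q_p\|_F^2\le\sum_j\nu_j\theta_j=S(\mu,\nu,1)$. ∎

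*Proof of Theorem 5.* Dividing every $u_p^l$ by $\eta$, we may assume $\eta=1$. Note that $s\ge1$ by (H1). For each $l$, apply Lemma 9 to $(u^l_p,v^l_p)$ to obtain $(P_p,Q_p)$, and to $(v^l_p,u^l_p)$ to obtain $(P'_p,Q'_p)$. Put
$$\tilde P_p=\begin{pmatrix}P_p&0\\0&P'_p\end{pmatrix},\qquad\tilde Q_p=\begin{pmatrix}0&Q'_p\\Q_p&0\end{pmatrix}.$$
For $\chi$ in both of the resulting subspaces,
$$\sum_p\chi_p\tilde P_p\tilde Q_p^\top=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix},\qquad Z=\sum_p\chi_pu^l_p(v^l_p)^\top .$$
This matrix is symmetric and has norm $\|Z\|$. Take direct sums over $l$, and intersect all the subspaces with $L$. The codimension and both Frobenius sums are at most $s$, and the left factors still have Gram sum at most $I$. Lemma 8 gives the result. ∎

### B.3 Proof of Theorem 2: Lower Bound

It suffices to prove each term separately.

**The term $k$.** Take $k$ singleton clusters, so that $\Phi=0$, and let $b=e_i$ for a uniformly random $i\in[k]$. At $x=0$, guarantee (1) forces $w_i\neq0$.

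Fix the algorithm's random bits and run it on $b=0$. It queries or selects at most $T$ indices. If $i$ is not among them, the run on $b=e_i$ is identical and fails. Hence $T\ge2k/3$.

**The term $1/\varepsilon^2$.** Take one cluster whose center has row $0$ and label $0$, together with $N$ unit vectors whose labels lie in $\{0,1\}$. Then $\Phi=N$. At $x=0$, guarantee (1) estimates $\frac1N\sum_pb_p$ within $2\varepsilon$ from at most $T$ labels.

Draw the labels independently, either all with mean $\frac12+3\varepsilon$ or all with mean $\frac12-3\varepsilon$. For large $N$, the estimate identifies the case with probability at least $0.65$. Each label read contributes $O(\varepsilon^2)$ to the Kullback–Leibler divergence between the two transcripts. Pinsker's inequality gives $T=\Omega(1/\varepsilon^2)$.

**The third term for $1\le z\le2$.** If $\kappa<1/\varepsilon$, this term is at most $1/\varepsilon^2$, so assume $\kappa\ge1/\varepsilon$. Put $h=\lfloor\kappa/2\rfloor$ and $t=\lfloor h^{1/2-1/z}/(9\varepsilon)\rfloor$.

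If $t=0$, the term is $O(\kappa)$, which is already covered. Otherwise $1\le t\le\kappa/9$, so $h+t\le d$. Lemma 6 gives $T>ht/2=\Omega(\kappa^{3/2-1/z}/\varepsilon)$.

**The third term for $z>2$.** Let $A_0$ be the matrix from Theorem 3(b) for $\Sigma=I_d$ and $\eta=2\varepsilon$. Its rows have norm at most one. Take $A=\gamma A_0$, $b=0$ and a single cluster.

The cost $\Phi$ scales as $\gamma^z$, so $\Phi\le\gamma^2$ for sufficiently small $\gamma\in(0,1]$. Then (1) implies that $w$ approximates $A_0^\top A_0$ to spectral error $2\varepsilon$. Hence $\|w\|_0=\Omega(d\min\{d,\varepsilon^{-2}\})$. ∎

### B.4 Proof of Theorem 2: Upper Bound

If $\Phi=0$, Algorithm 1 is exact, so assume $\Phi>0$. Put
$$c_p=(\hat a_p,-\hat b_p),\qquad r_p=y_p-c_p,\qquad\rho_p=\|r_p\|\le2 .$$
We have $\Phi=\sum_p\rho_p^z$, $\|W\|^2\le1/\Phi$ and $\sum_pWy_py_p^\top W\preceq I$. Since $\|y_p\|^2\le2$ and $|\delta_p|\le\min\{2,\rho_p^z\}$, we also have $\|\varphi_p(b)\|\le4\rho_p^z$.

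We apply Theorem 5 with $\eta=\varepsilon$ to two products, one for the features and one for the labels. The subspace $L$ consists of the vectors that sum to zero on each cluster, and it has codimension at most $k$.

**Features, $z>2$.** Take $u_p=v_p=Wy_p$, with both spectra bounded by $d+1$ ones. This product enforces (3) and contributes $O(d\min\{d,\varepsilon^{-2}\})$ to the support bound.

**Features, $1\le z\le2$.** Put $\rho_0=\kappa^{-1/z}$ and $t_p=\max\{\rho_p,\rho_0\}^{1-z/2}$, so that $t_p^2\le2$. Define
$$u_p=t_pW(y_p+c_p),\qquad v_p=Wr_p/t_p .$$
Then $\frac12(u_pv_p^\top+v_pu_p^\top)=W(y_py_p^\top-c_pc_p^\top)W$. When $w-\mathbf1\in L$, we have $\sum_p(w_p-1)c_pc_p^\top=0$. So this product enforces (3).

We now bound its two spectra. For the $v_p$,
$$\sum_p\|v_p\|^2\le\frac1\Phi\sum_p\frac{\rho_p^2}{t_p^2}\le1 .$$

For the $u_p$, let $K=\sum_pW(y_p+c_p)(y_p+c_p)^\top W$, and note that $\sum_p\|Wr_p\|^2\le\sum_p\rho_p^2/\Phi\le2$. Writing $y_p+c_p=2y_p-r_p$ gives $K\preceq8I+4I=12I$. Writing $y_p+c_p=2c_p+r_p$ shows that $K$ has trace at most $2$ on the orthogonal complement of $\operatorname{span}\{Wc_p\}$. That span has dimension at most $\min\{k,d+1\}\le2\kappa$. So the eigenvalues of $K$ after the first $2\kappa$ sum to at most $2$, and $\operatorname{tr}K\le26\kappa$.

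Since $\sum_pu_pu_p^\top\preceq2K$, its top eigenvalue is at most $24$, and its eigenvalues after the first $2\kappa$ sum to at most $4$. To bound its trace, split the rows at $\rho_0$ and use $\|y_p+c_p\|^2\le8$:
$$\sum_p\|u_p\|^2\le\rho_0^{2-z}\operatorname{tr}K+\frac8\Phi\sum_{\rho_p>\rho_0}\rho_p^{2-z}\le26\kappa\rho_0^{2-z}+8\rho_0^{2-2z}=34\,\kappa^{2-2/z}.$$

Let $\mu$ and $\nu$ be the two spectra, with their first entries raised to $24$ and $1$ respectively. Then $\mu_1\nu_1\ge\varepsilon^2$, $\sum_j\nu_j\le2$ and $\sum_i\mu_i\le58\kappa^{2-2/z}$. By (H1) and Cauchy–Schwarz,
$$S(\mu,\nu,\varepsilon)\le\frac{48}{\varepsilon^2},\qquad S(\nu,\mu,\varepsilon)\le\sum_{i\le2\kappa}\frac{\sqrt{2\mu_i}}\varepsilon+\sum_{i>2\kappa}\frac{\mu_i}{\varepsilon^2}\le\frac{16\,\kappa^{3/2-1/z}}\varepsilon+\frac4{\varepsilon^2}.$$

**Labels.** Let $\mathcal B$ be the compact set of label vectors consistent with the queried labels and Assumption 1. Fix a finitely supported distribution $\pi$ on $\mathcal B$. Concatenate the vectors $\sqrt{\pi(b)}\,\varphi_p(b)$, over all $b$ in its support, into one vector $\psi_p$. Then $\|\psi_p\|\le4\rho_p^z$. The second product is
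$$u'_p=\sqrt{\rho_p^z/\Phi}\in\mathbb R,\qquad v'_p=\frac{\psi_p}{4\sqrt{\rho_p^z\Phi}},$$
with $v'_p=0$ when $\rho_p=0$. Here $\sum_p(u'_p)^2=1$ and $\sum_p\|v'_p\|^2\le1$. Raise the first entry of the second spectrum to $1$. By (H1), this product contributes at most $3/\varepsilon^2$ to the quantity $s$ in Theorem 5.

Applied to both products, Theorem 5 gives some $w\in\mathcal W$ with $\|\sum_p(w_p-1)\psi_p\|\le4\varepsilon\Phi$. By Jensen's inequality,
$$\mathbb E_{b\sim\pi}\Big\|\sum_p(w_p-1)\varphi_p(b)\Big\|\le4\varepsilon\Phi .$$

The set $\mathcal W$ does not depend on $\pi$. It is compact, because it is closed and its elements are nonnegative with sum $n$. The payoff $\|\sum_p(w_p-1)\varphi_p(b)\|$ is therefore uniformly continuous on $\mathcal W\times\mathcal B$. Replace each set by a finite net that changes payoffs by at most $\varepsilon\Phi/2$, and apply von Neumann's minimax theorem. This yields a distribution on $\mathcal W$ satisfying (4) for every $b\in\mathcal B$.

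**Conclusion.** By Markov's inequality, $\|\sum_p(w_p-1)\varphi_p(b)\|\le15\varepsilon\Phi$ with probability at least $2/3$. Suppose that this event holds, and let $\|x\|\le1$. Then $\|\xi\|^2\le2$ and $\|(\xi,1)\|\le2$. Summing (2) over $p$ gives $\sum_p\langle y_p,\xi\rangle^2\le\|Ax-b\|^2+8\Phi$.

By (2) and (3), the left side of (1) is at most
$$\varepsilon\Big(\sum_p\langle y_p,\xi\rangle^2+2\Phi\Big)+30\varepsilon\Phi\le40\varepsilon\big(\|Ax-b\|^2+\Phi\big).$$
The cost is at most $k+s_0$. Running the algorithm with $\varepsilon/40$ completes the proof. ∎

### B.5 The Examples in the Table

For $d$ ones, every term of $S$ equals $\min\{d,\varepsilon^{-2}\}$.

Next let $\mu_j=\min\{1,(D/j)^\alpha\}$ for an integer $D\le\varepsilon^{-2}$. Put $J=D(D\varepsilon^2)^{-1/\alpha}\ge D$, and assume $d\ge J$. Each term with $j\le J$ is at least $D$, as $h=D$ shows. Conversely, $H_\mu(t)\le\min\{t,D(t/D)^{1/(1+\alpha)}\}$ and $\mu_j/\varepsilon^2\le D(J/j)^\alpha$. Hence
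$$S\le D\sum_{j\le J}(J/j)^{\alpha/(1+\alpha)}+D\sum_{j>J}(J/j)^\alpha=O_\alpha(DJ).$$
So $S=\Theta_\alpha(DJ)=\Theta_\alpha(D^{2-1/\alpha}\varepsilon^{-2/\alpha})$.

Finally, suppose that $\mu_1\le1$ and $\sum_{j>k}\mu_j\le1$. Then $\mu_h\le1/(h-k)$ for $h>k$, so $H_\mu(t)\le\min\{t,k+\sqrt t\}$. Therefore
$$S\le k\min\{\varepsilon^{-2},k+\varepsilon^{-1}\}+\varepsilon^{-2}=O\big(k\min\{k,\varepsilon^{-2}\}+\varepsilon^{-2}\big).$$
This order is attained by $k$ ones followed by $\lceil\varepsilon^{-2}\rceil$ equal entries of total mass one. Each of the first $k$ terms of $S$ is then at least $\min\{k,\varepsilon^{-2}\}$, and each of the others is at least $1/2$.

The same order holds for the ridge guarantee with $\lambda=\sum_{j>k}\sigma_j^2>0$. Its transformed spectrum always satisfies the two hypotheses above. Taking the $\sigma_j^2$ to be the extremal sequence gives $\lambda=1$, and the transformation then changes each entry by a factor of at most two.
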